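# On the loss of accuracy in reducing the number of criteria of set optimization problems via upper set less order relations

Claude

*Autonomous unpublished manuscript*

Keywords: *set optimization, upper set less relation, approximate solution, reduction of criteria, modulus of continuity*

**ABSTRACT**

This paper determines how much accuracy is lost when a set optimization problem with $m$ criteria is rewritten as one with $k$ criteria, where $2\le k<m$ and the ordering cones are closed, convex, pointed and solid. Every problem with uniformly bounded values can be rewritten without changing its efficient or weakly efficient solutions on any constraint set. Given a concave modulus $\Omega$, we further ask that $r$-weakly efficient solutions of the new problem be $O(\Omega(r))$-weakly efficient for the original one, uniformly in the constraint set. Within the class of compact-valued problems with uniformly bounded values, this is always possible if and only if
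$$\int_0^1\frac{r^{(k-1)/(m-1)}}{\Omega(r)}\,\frac{dr}{r}<\infty .$$
Our reduction also preserves Hausdorff cone-continuity, H-C convergence, strict quasiconnectedness and the domination property.

## 1. INTRODUCTION

A reformulation of an optimization model is useful only if it remains faithful when the model is perturbed. Constraints may change, data carry errors, and solutions are computed up to a tolerance. Hence one should compare the approximate solutions of the two models as well as the exact ones, and do so on every constraint set.

In the set approach of Kuroiwa (1998), the values of the objective are compared by order relations between sets. Stability for this approach was studied by Gutiérrez et al. (2016), Karuna and Lalitha (2019) and Han (2022). Day et al. (2025) treated the upper set less relations when both the objective and the constraint set are perturbed. Their hypotheses and conclusions make no reference to the dimension of the image space, that is, to the number of criteria. This suggests a question: can that number be lowered without changing the solution sets or losing the hypotheses, and what does this cost in accuracy?

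The closest earlier work concerns vector-valued reformulations. Specifically, Jahn (2015) converted problems with convex values into infinite-dimensional vector problems. Eichfelder et al. (2022) approximated nonconvex problems, for the lower set less relation, by multiobjective problems whose number of objectives grows with the required accuracy. For vector problems, Brockhoff and Zitzler (2009) studied which objectives can be omitted. Most recently, *Dimension reduction for comparison and optimization* (2027) examined lower-dimensional scores that retain comparisons or Pareto sets. We know of no earlier accuracy bounds for reducing one set optimization problem to another with fewer criteria.

In this paper, we answer the question for problems with uniformly bounded values in $\mathbb R^m$. Any number $k\ge2$ of criteria suffices for the exact solution sets. For $2\le k<m$, the worst-case loss for approximate solutions is decided by an integral test. For instance, in passing from three criteria to two, one can guarantee that a tolerance $r$ becomes at most a multiple of $\sqrt r\,\log^{q}(1/r)$ when $q>1$. No compact-valued reformulation achieves this in general when $q=1$.

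## 2. RESEARCH METHODS

Both directions are reduced to a question about point mappings from $\mathbb R^m$ to $\mathbb R^k$ that reflect the order with a prescribed modulus. We construct such mappings from a space-filling map and a series of step functions. The converse uses a density argument and an estimate of covering numbers by gap lengths, in the spirit of Besicovitch and Taylor (1954).

## 3. RESULTS AND DISCUSSION

We fix integers $2\le k<m$ and put
$$d=m-1,\qquad \beta=\frac{k-1}{m-1}\in(0,1).$$
Let $C\subset\mathbb R^m$ and $C'\subset\mathbb R^k$ be closed, convex, pointed cones, and let $e\in\operatorname{int}C$ and $e'\in\operatorname{int}C'$. For nonempty $A,B\subseteq\mathbb R^m$, we write
$$A\preceq B\iff A\subseteq B-C,\qquad A\prec B\iff A\subseteq B-\operatorname{int}C .$$
The same symbols are used in $\mathbb R^k$ with the cone $C'$.

We use the scalarizing function of Gerth and Weidner (1990) in the form
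$$\lambda(z)=\max\{t\in\mathbb R: z-te\in C\}.$$
It is Lipschitz, positively homogeneous and superadditive, and $\lambda(z+te)=\lambda(z)+t$. Moreover, $C=\{\lambda\ge0\}$ and $\operatorname{int}C=\{\lambda>0\}$. The function $\lambda'$ is defined likewise from $C'$ and $e'$.

Since $C$ is closed and pointed, there are linear coordinates $(y,t)\in\mathbb R^d\times\mathbb R$ with $e=(0,1)$ and $C\cap\{t=0\}=\{0\}$. We choose similar coordinates $(s,\tau)\in\mathbb R^{k-1}\times\mathbb R$ and write $|\cdot|$ for the maximum norm. After rescaling $y$ and $s$, there is $L\ge1$ such that
$$t-L|y|\le\lambda(y,t)\le t-|y|,\qquad \tau-L|s|\le\lambda'(s,\tau)\le\tau-|s|. \tag{1}$$

All set-valued mappings below have nonempty values. For $F:X\rightrightarrows\mathbb R^m$ and a nonempty set $S\subseteq X$, we consider the problem
$$\text{(SOP)}\qquad \min F(x)\quad\text{subject to } x\in S.$$

**Definition 1.** Let $x_0\in S$ and $r>0$. We write

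(i) $x_0\in\mathrm{Eff}(F,S)$ if $x\in S$ and $F(x)\preceq F(x_0)$ imply $F(x_0)\preceq F(x)$;

(ii) $x_0\in\mathrm{WEff}(F,S)$ if $x\in S$ and $F(x)\prec F(x_0)$ imply $F(x_0)\prec F(x)$;

(iii) $x_0\in\mathrm{WEff}_r(F,S)$ if no $x\in S$ satisfies $F(x)+re\prec F(x_0)$.

These are the *efficient*, *weakly efficient* and *$r$-weakly efficient* solutions, respectively.

Maximizing $\lambda$ over a compact set $A$ shows that $A+re\prec A$ fails for every $r\ge0$. Hence, for compact values, (ii) means that no $x\in S$ satisfies $F(x)\prec F(x_0)$.

**Definition 2.** A *modulus* is a concave increasing bijection $\Omega$ of $[0,\infty)$. A mapping $G:X\rightrightarrows\mathbb R^k$ is an *$\Omega$-reformulation* of $F$ if there is $c>0$ such that, for all nonempty $S\subseteq X$ and all $r>0$,
$$\mathrm{WEff}(G,S)=\mathrm{WEff}(F,S),\qquad \mathrm{WEff}_r(G,S)\subseteq\mathrm{WEff}_{c\Omega(r)}(F,S).$$

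**Remark 1.** The second condition controls errors in the reduced data. Suppose that a compact-valued mapping $\tilde G$ satisfies $\tilde G(x)\preceq G(x)+re'$ and $G(x)\preceq\tilde G(x)+re'$ on $S$. Then
$$\mathrm{WEff}(\tilde G,S)\subseteq\mathrm{WEff}_{2r}(G,S)\subseteq \mathrm{WEff}_{c\Omega(2r)}(F,S).$$

A modulus is continuous and satisfies $\Omega(ar)\le a\Omega(r)$ for $a\ge1$. Our integral condition is
$$\int_0^1\frac{r^{\beta-1}}{\Omega(r)}\,dr<\infty. \tag{D}$$
For $j\ge0$, put
$$r_j=4^{-j},\qquad \ell_j=r_j^{\beta},\qquad \gamma_j=\frac{\ell_j}{\Omega(r_j)}.$$
On $[r_{j+1},r_j]$, both $r^\beta$ and $\Omega(r)$ vary by a factor of at most $4$. Therefore (D) is equivalent to $\sum_j\gamma_j<\infty$.

The next lemma is not new. It goes back to the lattice bijections of Stong (1998). Its continuous form, with the diagonal fractal used below, is to our knowledge due to Badger and Palmer (2026). We include a proof for completeness.

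**Lemma 1.** For integers $1\le n<d$, there is a surjection $[0,1]^n\to[0,1]^d$ that is Hölder continuous with exponent $n/d$.

*Proof.* By composition, it suffices to treat $d=n+1$. Let $b=2^n$. Divide the unit square into $b^2$ equal squares, keep the $2b$ squares along its two diagonals, and iterate. Let $Z$ be the limit set.

Orient the boundary of the unit square counterclockwise. Replace its bottom side by $2b$ steps of length $1/b$: first "right, up" $b/2$ times, then "down, right" $b/2$ times. Replace the other sides by rotated copies of this path. The resulting closed path traverses each side of each retained square once, counterclockwise. We iterate this replacement, giving equal time to all steps of a generation. In the limit, each step of generation $i$ takes time $(2b)^{-i}/4$ and is mapped into a square of side $b^{-i}$. We obtain a surjection $u\mapsto(y(u),z(u))$ of $[0,1]$ onto $Z$ with Hölder exponent $\log b/\log 2b=n/(n+1)$.

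If $y$ has digits $a_i$ in base $b$, then $(y,\sum_ic_ib^{-i})\in Z$ for every choice of $c_i\in\{a_i,b-1-a_i\}$. These two digits have opposite parity. Given $y_1,\dots,y_n$, with corresponding choices $c_{l,i}$, the sum $\sum_{l}2^{l-1}c_{l,i}$ can therefore have any residue modulo $b$. Choosing the digits from $i=M$ down to $i=1$, we can make $\sum_{i\le M}b^{-i}\sum_l2^{l-1}c_{l,i}$ equal to any multiple of $b^{-M}$ modulo $1$. By compactness, the sums $\sum_l2^{l-1}z_l$ with $(y_l,z_l)\in Z$ take every value modulo $1$. Thus
$$(u_1,\dots,u_n)\mapsto\Big(y(u_1),\dots,y(u_n),\ 2\operatorname{dist}\big(\textstyle\sum_l2^{l-1}z(u_l),\mathbb Z\big)\Big)$$
is the required surjection. ∎

### Construction of the reduction:

We begin with a function whose jumps at different scales cannot cancel each other.

**Lemma 2.** Assume that $\sum_j\gamma_j\le1$, and define
$$N(v,t)=\sum_{j\ge0}r_j\Big\lfloor\gamma_j\Big(\frac t{\ell_j}-\frac v{r_j}\Big)\Big\rfloor,\qquad v,t\in[0,1].$$
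Then $N$ is bounded. Moreover, with $h=v-v'$, $\theta=t-t'$ and $D=N(v,t)-N(v',t')$, the following statements hold:

(i) If $0<D\le2h$, then $\theta>h^\beta/5$.

(ii) If $0<r\le1$, $|h|\le r$ and $D\ge-r$, then $\theta\ge-20\,\Omega(r)$.

*Proof.* The $j$th term has absolute value at most $2\gamma_j+r_j$, so $N$ is bounded. Let $D_j$ be its contribution to $D$, and put $x_j=\gamma_j(\theta r_j^{1-\beta}-h)$. Then
$$D_j\in r_j\mathbb Z,\qquad |D_j-x_j|\le r_j,\qquad x_j\le0\ \Rightarrow\ D_j\le0. \tag{2}$$

(i) Since $D>0$ and $h>0$, (2) gives $\theta>0$. Suppose that $\theta\le h^\beta/5$. Whenever $r_j\le5h$, we have $x_j\le0$ and hence $D_j\le0$. Thus some index satisfies $r_j>5h$; let $i$ be the largest one. The sum $\sum_{j\le i}D_j$ is a positive multiple of $r_i$, whereas
$$\sum_{j>i}D_j\ge-\sum_{j>i}(\gamma_jh+r_j)\ge-h-r_i/3 .$$
Therefore $D\ge\frac23r_i-h>2h$, a contradiction.

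(ii) Choose $i$ with $r\le r_i<4r$, and suppose that $\theta\le-5\Omega(r_i)$. For $j\le i$, we have $\theta r_j^{1-\beta}\le-5r_i/\gamma_i$. Hence $D_j\le0$ for $j<i$, and $x_i\le-5r_i+\gamma_ir$. Also, $x_j\le\gamma_jr$ for $j>i$. By (2),
$$D\le-5r_i+r+\tfrac43r_i<-r,$$
a contradiction. Thus $\theta>-5\Omega(r_i)\ge-20\,\Omega(r)$. ∎

**Lemma 3.** Assume (D), and let $Q\subset\mathbb R^m$ be bounded. There are a bounded mapping $P:Q\to\mathbb R^k$ and $\kappa>0$ such that, for all $p,q\in Q$ and $\rho=\lambda'(P(p)-P(q))$,
$$\lambda(p-q)\ge\begin{cases}\rho/\kappa,&\rho>0,\\ -\kappa\,\Omega(-\rho),&\rho\le0.\end{cases} \tag{3}$$

*Proof.* Multiplying $\Omega$ by a constant, we assume that $\sum_j\gamma_j\le1$. Then $r^\beta\le4\Omega(r)$ for $0<r\le1$. By Lemma 1, for small $\eta>0$ there is a surjection $Y:[0,1]^{k-1}\to[0,\eta]^d$ with
$$L\,|Y(u)-Y(u')|\le|u-u'|^\beta/20. \tag{4}$$
After a translation and a homothety, we may assume that $Q\subseteq[0,\eta]^d\times[0,1]$. For each $y$, choose $u\in Y^{-1}(y)$ and define $P(y,t)=(s,\tau)$ by
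$$s=\big(2(N(u_1,t)-u_1),\,u_2,\dots,u_{k-1}\big),\qquad \tau=u_1 .$$

Let $p=(y,t)$ and $q=(y',t')$ have the chosen preimages $u$ and $u'$. Use the notation of Lemma 2 with $v=u_1$ and $v'=u_1'$. If $0\le r\le1$ and $\rho\ge-r$, then (1) gives
$$h\ge-r,\qquad 2|D-h|\le h+r,\qquad |u_i-u_i'|\le h+r\quad(i\ge2).$$

If $h>r$, then $0<D\le2h$ and $|u-u'|\le2h$. By (1), (4) and Lemma 2(i),
$$\lambda(p-q)\ge\theta-L|y-y'|\ge h^\beta/10\ge h/10. \tag{5}$$
If $r>0$ and $|h|\le r$, then $D\ge-r$ and $|u-u'|\le2r$. By Lemma 2(ii),
$$\lambda(p-q)\ge-20\,\Omega(r)-r^\beta/10\ge-21\,\Omega(r). \tag{6}$$

For $\rho>0$, we have $h\ge\rho$ by (1), and (5) with $r=0$ proves (3). For $-1<\rho\le0$, we use (5) and (6) and let $r\downarrow-\rho$. For $\rho\le-1$, inequality (3) holds with a large $\kappa$ because $Q$ is bounded. ∎

For a set-valued mapping $R$, we write $R(A)=\bigcup_{z\in A}R(z)$. Our first main result provides a single mapping $R$ that reduces all problems with values in a given bounded set.

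**Theorem 1.** Let $\Omega$ be a modulus satisfying (D), and let $Q\subset\mathbb R^m$ be nonempty and bounded. There are $c>0$ and a compact-valued mapping $R:Q\rightrightarrows\mathbb R^k$, Lipschitz for the Hausdorff distance, such that, for all nonempty $A,B\subseteq Q$ and all $r>0$:

(a) $A\preceq B\iff R(A)\preceq R(B)$, and $A\prec B\iff R(A)\prec R(B)$;

(b) $A+c\,\Omega(r)e\prec B$ implies $R(A)+re'\prec R(B)$;

(c) $A\preceq B+re$ implies $R(A)\preceq R(B)+cre'$.

Consequently, for every $F:X\rightrightarrows Q$, the mapping $G(x)=R(F(x))$ is an $\Omega$-reformulation of $F$, and $\mathrm{Eff}(G,S)=\mathrm{Eff}(F,S)$ for all nonempty $S\subseteq X$. If $F$ is compact-valued, so is $G$.

*Proof.* We may assume that $Q$ is compact. Take $P$ and $\kappa$ from Lemma 3, and put
$$\psi(a)=\kappa a\quad(a\le0),\qquad \psi(a)=\Omega^{-1}(a/\kappa)\quad(a\ge0).$$
This function is strictly increasing, convex on $[0,\infty)$, and Lipschitz on bounded intervals. Let $W$ be the closure of the graph of $P$, which is compact. By (3) and continuity,
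$$\lambda'(w-P(z))\le-\psi(-\lambda(p-z))\qquad\text{for }(p,w)\in W,\ z\in Q. \tag{7}$$
Define
$$R(z)=\{\,w+\psi(\lambda(z-p))\,e' : (p,w)\in W\,\}.$$
Then $R$ is Lipschitz, $R(A)$ is compact for compact $A$, and $P(z)\in R(z)$.

Let $z,z'\in Q$ and $\delta=\lambda(z'-z)$. Superadditivity gives $\lambda(z'-p)\ge\lambda(z-p)+\delta$. Comparing the points of $R(z)$ and $R(z')$ that have the same index $(p,w)$, we obtain (c) and the two forward implications in (a).

If $\delta>0$, at least half of an interval of length $\delta$ lies on one side of $0$. By convexity, $\psi$ increases across that interval by at least
$$\min\{\kappa\delta/2,\ \Omega^{-1}(\delta/(2\kappa))\}. \tag{8}$$
Enlarge $c$ so that $c\ge2\kappa$, $c\,\Omega(1)\ge2/\kappa$ and $c\,\Omega(1)\ge\max_{Q-Q}\lambda$. If $\delta>c\,\Omega(r)$, then $r<1$, so $\Omega(r)\ge r\Omega(1)$ and (8) exceeds $r$. This proves (b).

Next, suppose that $R(A)\preceq R(B)$, and let $z\in A$. Since $P(z)\in R(A)$, there are $z'\in B$ and $(p,w)\in W$ such that, using (7),
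$$0\le\lambda'(w-P(z))+\psi(\lambda(z'-p))\le\psi(\lambda(z'-p))-\psi(-\lambda(p-z)).$$
Hence $\lambda(z'-z)\ge\lambda(z'-p)+\lambda(p-z)\ge0$, which proves $A\preceq B$. If $R(A)\prec R(B)$, the first inequality can be taken strict, and we obtain $A\prec B$. This completes (a). The assertions about solution sets follow from (a) and (b). ∎

We now recall the hypotheses of Day et al. (2025), in the equivalent form that they take for solid cones.

- The mapping $F$ is *H-$C$-continuous* at $x_0$ if, for each $r>0$, we have $F(x)\preceq F(x_0)+re$ and $F(x_0)\preceq F(x)+re$ for all $x$ near $x_0$.
- The sequence $F_n$ *H-$C$ converges* to $F$ if, for each $r>0$, the same two relations hold between $F_n(x)$ and $F(x)$ for all large $n$, uniformly in $x$.
- The mapping $F$ is *$C$-strictly quasiconnected* on $S$ if, whenever $u\ne v$ in $S$, $F(u)\preceq A$ and $F(v)\preceq A$, some path $\alpha:[0,1]\to S$ from $u$ to $v$ satisfies $F(\alpha(t))\prec A$ for $0<t<1$.
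- The *domination property* holds on $S$ if each $x\in S$ admits $z\in\mathrm{Eff}(F,S)$ with $F(z)\preceq F(x)$.

**Corollary 1.** In Theorem 1, let $X$ be a subset of a normed space and let $F,F_n:X\rightrightarrows Q$. Each of these four properties passes from $F,F_n$ to $R\circ F,R\circ F_n$, with $C'$ in place of $C$.

*Proof.* Continuity and convergence follow from (c), and the domination property follows from (a). For strict quasiconnectedness, it suffices to test the union of the values at $u$ and $v$. Since $R$ preserves unions, (a) applies again. ∎

### Necessity of the integral condition:

The main step is a converse of Lemma 3.

**Lemma 4.** Let $\Omega$ be a modulus. Suppose that $c>0$ and a mapping $P:[0,1]^m\to\mathbb R^k$ satisfy
$$\lambda'(P(q)-P(p))\ge-r\ \Longrightarrow\ \lambda(q-p)\ge-c\,\Omega(r) \tag{9}$$
for all $p,q$ and all $r>0$. Then (D) holds.

*Proof.* **Step 1: normalization.** By Baire's theorem, some set $\{p:|P(p)|\le M\}$ is dense in a subcube. The closure of the graph of $P$ over this set is compact, and (9) extends to it by continuity. Choosing the lexicographically least point of each fibre gives a bounded Borel mapping on the subcube that satisfies (9). Translations and homotheties only change $c$. We may therefore assume that $\Omega(1)=1$ and that
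$$P=(s,\tau):[0,1)^d\times[0,1)\to[0,1)^{k-1}\times\mathbb R$$
is bounded and Borel. Below, $\lesssim$ hides constants depending only on $c,L,k,m$.

Write $p=(y(p),t(p))$. Applying (1) and (9) to both orders of a pair gives
$$|p-q|\lesssim\Omega(|P(p)-P(q)|). \tag{10}$$
Condition (9) also holds for $r=0$, by a limit. Hence, for $r>0$,
$$|s(q)-s(p)|\le r,\quad \tau(q)-\tau(p)\ge Lr\quad\Longrightarrow\quad t(q)-t(p)\ge|y(q)-y(p)|. \tag{11}$$
In particular, $t(p)=t(q)$ and $|s(p)-s(q)|\le r$ imply $|\tau(p)-\tau(q)|\le Lr$.

**Step 2: choice of a cell.** Let $\delta_j$ be the power of $2$ with $\delta_j\le\Omega(r_j)<2\delta_j$. A *cell of level $j$* is a product $U\times J$, where $U\subseteq[0,1)^{k-1}$ is a half-open dyadic cube of side $r_j$ and $J\subseteq[0,1)$ is a half-open dyadic interval of length $\delta_j$. Its *density* is
$$\frac{\operatorname{vol}\{p: s(p)\in U,\ t(p)\in J\}}{\delta_j\operatorname{vol}U}.$$

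Fix $n$, and put $T_j=\sum_{i=j}^n\gamma_i$. Among all cells of levels $j\le n$, choose one that maximizes its density multiplied by $T_j^d$. Denote this cell by $U^*\times J^*$, its level by $a$ and its density by $K$. Put $\phi=K^{1/d}$. The cell of level $0$ has density $1$, so
$$T_0\le\phi\,T_a. \tag{12}$$
Let $b\le n$ be the largest index with $T_b\ge T_a/2$. Then every cell of level $j\in[a,b]$ has density at most $2^dK$, and
$$\sum_{j=a}^b\gamma_j\ge T_a/2. \tag{13}$$

**Step 3: good points.** Let $U_j(\xi)$ be the dyadic cube of side $r_j$ containing $\xi$, and put $\sigma_t(U)=\operatorname{vol}\{y:s(y,t)\in U\}$. Call $p=(y,t)$ *good* if $s(p)\in U^*$, $t\in J^*$ and
$$\sigma_t\big(U_j(s(p))\big)\ge\tfrac K2\,r_j^{k-1}=\tfrac12(\phi\ell_j)^d\qquad\text{for } a\le j\le b .$$
For fixed $t$, the maximal subcubes of $U^*$ that violate this inequality are disjoint. Their total $\sigma_t$-measure is at most $\frac K2\operatorname{vol}U^*$. By Fubini's theorem,
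$$\operatorname{vol}\{\text{good points}\}\ge\tfrac K2\,\delta_a\operatorname{vol}U^*. \tag{14}$$

Let $p=(y,t)$ be good and $a\le j\le b$. Since $d\ge2$, a cube of side $\phi\ell_j/2$ has volume less than $\frac12(\phi\ell_j)^d$. Thus there is $\hat p=(\hat y,t)$ with
$$s(\hat p)\in U_j(s(p)),\qquad |\hat y-y|\ge\phi\ell_j/4 .$$
By Step 1, $|\tau(\hat p)-\tau(p)|\le Lr_j$. Taking $j=a$ and using (10), we get
$$\phi\,\ell_a\lesssim\delta_a. \tag{15}$$
Applying (11) to both $(p,q)$ and $(\hat p,q)$, we also get
$$s(q)\in U_j(s(p)),\quad \tau(q)-\tau(p)\ge2Lr_j\quad\Longrightarrow\quad t(q)-t(p)\ge\phi\ell_j/8. \tag{16}$$

**Step 4: counting cells above one point.** Fix $\xi\in U^*$. Let $E_j$ be the set of good points with $s(p)\in U_j(\xi)$, so that $E_a\supseteq\dots\supseteq E_b$. Let $\nu_j(\xi)$ be the number of dyadic intervals of length $\delta_j$ that meet $t(E_j)$. We claim that
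$$\sum_{j=a}^b\ell_j\,\nu_j(\xi)\lesssim\delta_a/\phi. \tag{17}$$

We select points in stages $j=b,b-1,\dots,a$. At stage $j$, we keep adding points of $E_j$ whose $\tau$-value is at distance at least $2Lr_j$ from all values selected so far, until no such point remains. Since $\tau$ is bounded, this yields finitely many points $p_0,\dots,p_M$, which we order by increasing $\tau$. Put $g_i=\tau(p_i)-\tau(p_{i-1})$, and let $j(i)$ be the smallest $j\ge a$ with $g_i\ge2Lr_j$.

If the later selected of $p_{i-1}$ and $p_i$ was added at stage $j$, then both points lie in $E_j$ and $g_i\ge2Lr_j$. Hence $j(i)\le j$, and both points lie in $E_{j(i)}$. By (16), $t(p_i)-t(p_{i-1})\ge\phi\ell_{j(i)}/8$. All these $t$-values belong to $J^*$, so
$$\sum_i\ell_{j(i)}\le8\delta_a/\phi. \tag{18}$$

A greedy covering of the selected $\tau$-values by intervals of length $r_j$ uses at most $1+\sum_i\min\{1,g_i/r_j\}$ intervals. Every point of $\tau(E_j)$ is within $2Lr_j$ of a selected value. Thus the same number of sets of diameter at most $(4L+1)r_j$ covers $P(E_j)$, and (10) gives
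$$\nu_j(\xi)\lesssim1+\sum_i\min\{1,g_i/r_j\}.$$
If $j(i)>a$, then $g_i<8Lr_{j(i)}$. Since $0<\beta<1$, summing two geometric series gives
$$\sum_{j\ge a}\ell_j\min\{1,g_i/r_j\}\le\sum_{j\ge j(i)}r_j^\beta+8Lr_{j(i)}\sum_{a\le j<j(i)}r_j^{\beta-1}\lesssim\ell_{j(i)}.$$
The left side of (17) is therefore $\lesssim\ell_a+\sum_i\ell_{j(i)}$. The claim follows from (15) and (18).

**Step 5: conclusion.** For $a\le j\le b$, the pair $(s(p),t(p))$ of each good point lies in a cell counted by $\nu_j$. These cells have density at most $2^dK$. By (14),
$$\tfrac K2\,\delta_a\operatorname{vol}U^*\le2^dK\,\delta_j\int_{U^*}\nu_j(\xi)\,d\xi .$$
Multiply by $\gamma_j$, use $\gamma_j\delta_j\le\ell_j$, and sum over $j$. By (13) and (17), we obtain $T_a\lesssim1/\phi$. Then (12) gives $\sum_{j=0}^n\gamma_j\lesssim1$. Since $n$ is arbitrary, (D) holds. ∎

Our second main result shows that one explicit problem already forces (D), even if the reformulation is discontinuous and designed for that problem alone.

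**Theorem 2.** Let $Q=[0,1]^m$ and $X=Q\times[0,1]$. Define
$$B_p=\{z-\lambda(z-p)e: z\in Q\},\qquad F(p,\theta)=(1-\theta)p+\theta B_p .$$
Then $F$ is Lipschitz and compact-valued. If $\Omega$ is a modulus and $F$ has a compact-valued $\Omega$-reformulation $G:X\rightrightarrows\mathbb R^k$, then (D) holds.

*Proof.* The first assertion holds because $\lambda$ is Lipschitz and $Q$ is compact.

Every $z\in B_p$ satisfies $\lambda(z-p)=0$, so $F(p,0)\nprec F(p,1)$. Thus $(p,1)$ is weakly efficient for $F$ on $\{(p,0),(p,1)\}$, and hence also for $G$. We can therefore choose
$$P(p)\in G(p,0)\setminus\big(G(p,1)-\operatorname{int}C'\big).$$

Let $c$ be the constant of Definition 2, and suppose that $\lambda(q-p)<-c\,\Omega(r)$. Since $q-\lambda(q-p)e\in B_p$, we have $F(q,0)+c\,\Omega(r)e\prec F(p,1)$. Definition 2 with $S=\{(q,0),(p,1)\}$ shows that $(p,1)\notin\mathrm{WEff}_r(G,S)$. As $G(p,1)$ is compact, this means that $G(q,0)+re'\prec G(p,1)$. In particular,
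$$P(q)+re'\in G(p,1)-\operatorname{int}C' .$$
By the choice of $P(p)$, it follows that $P(p)\notin P(q)+re'-C'$, that is, $\lambda'(P(q)-P(p))<-r$. Thus $P$ satisfies (9), and Lemma 4 gives (D). ∎

Combining the two theorems, we obtain the following criterion.

**Corollary 2.** Let $2\le k<m$ and let $\Omega$ be a modulus. The following statements are equivalent:

(i) every compact-valued mapping into a bounded subset of $\mathbb R^m$ has a compact-valued $\Omega$-reformulation in $\mathbb R^k$;

(ii) $\Omega$ satisfies (D).

For $\Omega(r)=r^{\alpha}$ with $0<\alpha\le1$, they hold exactly when $\alpha<\beta$. If $\Omega(r)=r^\beta\log^q(1/r)$ near $0$, they hold exactly when $q>1$.

**Example 1.** The loss does not occur for ordinary multiobjective problems. Let $C=\mathbb R^m_+$ and $C'=\mathbb R^2_+$, and let $e,e'$ be the vectors of ones in the standard coordinates. For $F(x)=\{(f_1(x),\dots,f_m(x))\}$ with $|f_i|\le1$, put
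$$G(x)=\{(f_i(x)+3i,\ f_i(x)-3i): 1\le i\le m\}.$$
Points with different indices are incomparable, so $F$ and $G$ have the same efficient, weakly efficient and $r$-weakly efficient solutions on every $S$. In contrast, for the problem of Theorem 2, every compact-valued reformulation with two criteria fails even the bound $r^{1/(m-1)}\log(1/r)$.

The same test decides the existence of order-preserving space-filling maps.

**Corollary 3.** Let $2\le k<m$ and let $\Omega$ be a modulus. Condition (D) holds if and only if there is a mapping $\pi:\mathbb R^k\to\mathbb R^m$ that is nondecreasing for the componentwise orders, has modulus of continuity $O(\Omega)$, and has an image with nonempty interior.

*Proof.* We use the nonnegative orthants and the vectors of ones. If $\pi$ exists, any right inverse on a cube in its image satisfies (9) after rescaling, so Lemma 4 applies. Conversely, take $P$ from Lemma 3 on a cube $Q$. In the standard coordinates, use the McShane-type formula
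$$\pi_i(w)=\sup_{p\in Q}\Big\{p_i-\kappa\,\Omega\big(\max_l\,(P_l(p)-w_l)^+\big)\Big\}.$$
This mapping is nondecreasing, and it has modulus $O(\Omega)$ because $\Omega$ is subadditive. By (3), $\pi(P(q))=q$ for all $q\in Q$. ∎

## 4. CONCLUSION

For set optimization problems with uniformly bounded values in $\mathbb R^m$ and solid ordering cones, two criteria reproduce the exact solution sets on every constraint set. The reduction also retains the continuity, convergence, quasiconnectedness and domination hypotheses used in stability theory. The number of criteria does affect approximate solutions. For compact-valued problems, the concave moduli that can always be achieved in passing from $m$ to $k$ criteria, $2\le k<m$, are precisely those satisfying (D). In particular, the critical Hölder exponent $(k-1)/(m-1)$ is not attained. The reduced values are in general nonconvex, and we make no claim that the reduced problem is easier to solve numerically.
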